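# Efficient Frontier of Nonconcave Utility and Conditional VaR in a Constrained Black–Scholes Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the tradeoff between expected utility and the conditional VaR of the utility loss in a Black–Scholes market with one stock and a nonnegative excess return. The proportion of wealth in the stock lies in a closed interval containing zero and a positive number. The utility is only required to be nondecreasing and right continuous and to satisfy a uniform integrability condition. If the bound on short positions does not exceed the bound on long positions, we show that the attainable laws of terminal wealth form a compact convex set and that optimal strategies exist in the filtration of the stock price. They can be chosen so that terminal wealth is an increasing functional of the price path. When the excess return is positive, the condition on the bounds is also necessary for existence to hold for all such utilities.

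**Key words.** nonconcave utility, CVaR, efficient frontier, portfolio bounds, strong formulation, stochastic dominance, Tanaka equation.

**AMS subject classifications.** 91G10, 93E20, 49J55

## 1 Introduction

Existence of optimal portfolios under trading constraints is usually proved by convexity. Zheng (2009) reduces the efficient frontier problem of utility and CVaR to a family of nonsmooth utility maximization problems and solves them by duality. His Theorem 1 requires a strictly concave and continuously differentiable utility that is finite at zero and satisfies the Inada conditions and a growth condition, together with a finite dual value. Nonsmooth concave utilities are treated in more general markets by Bouchard, Touzi, and Zeghal (2004), Westray and Zheng (2009), and Larsen and Žitković (2013). Bian, Miao, and Zheng (2011) obtain classical solutions of the HJB equation under cone constraints. Hu, Pesenti, and Shi (2026) prove existence under a hard CVaR constraint for convex costs and losses.

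Many criteria of practical interest are not concave, for instance S-shaped utilities, option-like compensation, the probability of reaching a goal, and VaR. In an unconstrained complete market one can restrict attention to payoffs that decrease with the pricing kernel, see Dybvig (1988), He and Zhou (2011), and Reichlin (2013). This reduction is not available under portfolio bounds. Dai, Kou, Qian, and Wan (2022) study that case, in which concavification may fail, and compute the value function as a viscosity solution. Rásonyi and Rodríguez-Villarreal (2015) prove existence for behavioural criteria with proportions in $[0,1]$, in a market more general than ours. Their result is in the weak formulation, so the optimal strategy may use randomness that is not contained in the market data.

The distinction matters. Wang and Zhang (2017) give a diffusion control problem with a weak optimizer and no strong one, and Cox and Robinson (2022) study related equations without strong solutions. In a model with frictions, Chau and Rásonyi (2016, Remark 4.9) ask for cases in which an optimizer can be found in the filtration of the price.

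In this paper we settle this question in the market of Zheng (2009), assuming that some long position is allowed. Let the proportion of wealth in the stock lie between $-b/\sigma$ and $a/\sigma>0$, where $\sigma$ is the volatility. We prove three results.

1. If $b\le a$, every limit of mixtures of terminal laws, even of randomized strategies, is stochastically dominated by an attainable payoff that is an increasing functional of the whole price path (Theorem 1). This replaces Dybvig's reduction. It implies that every weakly upper semicontinuous criterion depending on the terminal law has a maximizer.
2. If $b\le a$, the utility–CVaR and utility–VaR problems have solutions for every nondecreasing right continuous utility with uniformly integrable positive part (Theorem 2). For concave utilities and CVaR no relation between $a$ and $b$ is needed, so the existence statement of Zheng's theorem is recovered.
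3. If $b>a$ and the excess return is positive, existence fails for some continuous strictly increasing utility of this class (Theorem 3). This happens even though the constraint set may be compact and convex.

The proofs use that there is one stock and that the coefficients are constant. We do not claim uniqueness or a dual formula for nonconcave utilities.

Several tools are borrowed. The passage from the HJB equation to a quasilinear equation for the relative risk aversion is the Riccati transformation of Kilianová and Ševčovič (2013). We solve the feedback equation path by path through the Lamperti transformation, as in Doss (1977), and our scalarization is in the spirit of Arrow, Barankin, and Blackwell (1953). For zero excess return, the removal of randomization is closely related to the embedding of Root (1969) and its optimality, see Rost (1976). The main new step is the identity (15), which makes optimal wealth monotone in the price path and so yields compactness without taking convex combinations.

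Section 2 sets up the model. Section 3 proves the dominance and existence theorems. Section 4 shows that the condition on the bounds is sharp. Section 5 collects three auxiliary results.

## 2 Model

The bank account equals 1 and the stock satisfies $dS=\alpha S\,dt+\sigma S\,dW$ on $[0,T]$, with constants $\alpha\ge0$ and $\sigma>0$. The filtration $\{\mathcal F_t\}$ is the augmented filtration of the Brownian motion $W$. Put $\theta=\alpha/\sigma$. The proportion $\pi$ of wealth in the stock takes values in a closed convex set $K\ni0$. We work with $p=\sigma\pi$ and write
$$\sigma K=[-b,a]\cap\mathbb R,\qquad 0<a\le\infty,\quad 0\le b\le\infty .$$
The wealth equation is
$$dX(t)=p(t)X(t)\big(\theta\,dt+dW(t)\big)-d\kappa(t),\qquad X(0)=x>0. \tag{1}$$
An *admissible strategy* consists of a progressively measurable $\sigma K$-valued process $p$, an adapted nondecreasing RCLL consumption process $\kappa$ with $\kappa(0)=0$, and an adapted RCLL solution $X\ge0$ of (1) with $\int_0^T(pX)^2dt<\infty$ a.s. The set of these strategies is denoted by $\mathcal A(x)$. A *randomized strategy* is defined in the same way on any filtered probability space that satisfies the usual conditions and on which $W$ is a Brownian motion.

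Let $H(t)=\exp(-\theta W(t)-\theta^2t/2)$ and $dQ=H(T)dP$, so that $W^Q(t)=W(t)+\theta t$ is a $Q$-Brownian motion. For every randomized strategy, Itô's formula shows that $HX$ is a nonnegative supermartingale. Hence
$$E[H(T)X(T)]\le x,\qquad \inf_{t\le T}X(t)>0\ \text{ a.s. on }\{X(T)>0\}. \tag{2}$$

Let $\mathcal L$ be the set of laws of $X(T)$ over $\mathcal A(x)$. Let $\mathcal L^*$ be the closed convex hull, for weak convergence on $[0,\infty)$, of the laws of $X(T)$ over all randomized strategies. By (2), every $\mu\in\mathcal L^*$ satisfies
$$\mu((M,\infty))\le P(H(T)<M^{-1/2})+xM^{-1/2}.$$
Thus $\mathcal L^*$ is compact. Clearly $\mathcal L\subset\mathcal L^*$.

The utility $g:[0,\infty)\to[-\infty,\infty)$ is assumed to satisfy
$$\begin{gathered} g\text{ is nondecreasing, right continuous, and finite on }(0,\infty),\\ \text{the variables } g^+(X(T)) \text{ are uniformly integrable over }\mathcal A(x).\end{gathered} \tag{3}$$
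The second line holds if $K$ is bounded and $g^+$ has polynomial growth. By (2) and Hölder's inequality, it holds for every $K$ if $g(v)\le C(1+v^\gamma)$ with $0<\gamma<1$.

Let $c=g(x)$, and let $Z=c-g(X(T))$ be the utility loss. For $\beta\in(0,1)$ and $\delta=(1-\beta)^{-1}$, set
$$\mathrm{VaR}_\beta=\inf\{z:P(Z\le z)\ge\beta\},\qquad \mathrm{CVaR}_\beta=\inf_{\ell\in\mathbb R}\big[\ell+\delta E(Z-\ell)^+\big]. \tag{4}$$
The second formula is that of Rockafellar and Uryasev (2002), and it remains appropriate when $Z$ has atoms. For $\lambda\ge0$ and $\ell\in\mathbb R$, the parametric problem of Zheng (2009) is
$$\sup_{\mathcal A(x)}E[G(X(T))],\qquad G(v)=g(v)-\lambda\delta(c-g(v)-\ell)^+-\lambda\ell, \tag{5}$$
with the convention $0\cdot\infty=0$. We also treat the two forms of the efficient frontier problem,
$$\sup_{\mathcal A(x)}\big(E[g(X(T))]-\lambda\,\mathrm{CVaR}_\beta\big) \tag{6}$$
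and, for $r_0\ge0$,
$$\sup_{\mathcal A(x)}E[g(X(T))]\quad\text{subject to }\mathrm{CVaR}_\beta\le r_0. \tag{7}$$
Problem (7) is feasible, because $p=\kappa=0$ gives $Z=0$.

For laws on $[0,\infty)$ write $\mu\le_1\mu'$ if $\mu((v,\infty))\le\mu'((v,\infty))$ for all $v\ge 0$. Write $\mu\le_2\mu'$ if $\int (v\wedge q)\,\mu(dv)\le\int (v\wedge q)\,\mu'(dv)$ for all $q>0$. The first order implies the second. Let $U$ be as in the first line of (3), with $U^+$ integrable for both laws. It is standard that $\int U\,d\mu\le\int U\,d\mu'$ if $\mu\le_1\mu'$, or if $\mu\le_2\mu'$ and $U$ is concave.

**Definition.** A Borel map $\Gamma:C[0,T]\to[0,\infty]$ is *increasing* if $\Gamma(w)\le\Gamma(w')$ whenever $w(t)\le w'(t)$ for all $t$. An admissible strategy is *monotone* if $p\ge0$, $\kappa=0$, and $X(T)=\Gamma(W)$ a.s. for some increasing $\Gamma$.

Since $S(t)$ is a strictly increasing function of $W(t)$, a monotone strategy pays at least as much on a price path that lies higher at all times.

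## 3 Existence of Optimal Solutions

We first solve a perturbed problem for a class of smooth utilities and prove an estimate that does not depend on the utility. In Lemmas 1 to 4 we assume $a<\infty$ and fix $\epsilon\in(0,1]$.

Replace the return $\theta p$ by
$$m(p)=\theta p+\epsilon\Big(\frac pa+\sqrt{1-\frac pa}\Big),\qquad 0\le p\le a,$$
and put $A(p)=m'(p)-pm''(p)$. We have $m'''<0$ on $[0,a)$ and $A(0)=\theta+\epsilon/(2a)$. Therefore
$$0\le m(p)-\theta p\le2\epsilon,\qquad A'(p)=-pm'''(p)\ge0,\qquad A(p)>0. \tag{8}$$
The function $\rho(p)=m'(p)/p$ has derivative $-A(p)/p^2$, and $\rho(0+)=\infty$, $\rho(a-)=-\infty$. It thus has a smooth inverse $\Pi:\mathbb R\to(0,a)$. The derivative of $m(p)-rp^2/2$ in $p$ is $p(\rho(p)-r)$, so the maximum
$$F(r)=\max_{0\le p\le a}\big[m(p)-\tfrac12rp^2\big]$$
is attained only at $\Pi(r)$. The function $F$ is smooth and positive, and $F'=-\Pi^2/2$.

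Let $\mathcal P$ be the set of $\{\mathcal F_t\}$-progressively measurable processes with values in $[0,a]$. For $p\in\mathcal P$ define the perturbed log wealth by
$$dY^p=\big(m(p)-\tfrac12p^2\big)dt+p\,dW,\qquad Y^p(0)=y_0:=\ln x. \tag{9}$$
Let $\mathcal U$ be the set of bounded continuous functions $U$ on $[0,\infty)$ such that $f(y)=U(e^y)$ is smooth, $f'>0$, and $f^{(j)}/f'$ is bounded for each $j\ge2$. This set is convex.

**Lemma 1** *Let $U\in\mathcal U$. There is a bounded smooth function $V$ on $[0,T]\times\mathbb R$, with $V_y$ positive and bounded, such that $R=1-V_{yy}/V_y$ is bounded together with all its derivatives and*
$$V_t+V_yF(R)=0,\qquad V(T,\cdot)=f, \tag{10}$$
$$R_t=\big(F(R)\big)_{yy}+\big((1-R)F(R)\big)_y. \tag{11}$$
*If $U$ is concave, then $R\ge0$.*

*Proof.* The function $R_T=1-f''/f'$ is bounded with all its derivatives. It equals $-vU''(v)/U'(v)$ at $v=e^y$, so it is nonnegative if $U$ is concave. Since $F'<0$, Theorem 4 in Section 5 gives a solution $R$ of (11) with $R(T,\cdot)=R_T$, with bounded derivatives, and with values between $\inf R_T$ and $\sup R_T$. Define
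$$J(t,y)=\ln f'(y)+\int_t^T\big[(1-R)F(R)+(F(R))_y\big](s,y)\,ds,\qquad V(t,y)=U(0)+\int_{-\infty}^ye^{J(t,u)}du.$$
The difference $J-\ln f'$ is bounded. Both $f'$ and $f''$ are integrable, so $f'$ is bounded and tends to 0 at $-\infty$. Hence $V$ and $V_y=e^J$ are bounded.

Equation (11) gives $J_y=1-R$, that is, $R=1-V_{yy}/V_y$. It follows that $(e^J)_t=-(e^JF(R))_y$. Integration over $(-\infty,y]$ gives (10). □

Put $\hat p(t,y)=\Pi(R(t,y))$. This function has bounded derivatives and takes values in a compact subset of $(0,a)$. The equation
$$dY=\big(m(\hat p)-\tfrac12\hat p^2\big)(t,Y)\,dt+\hat p(t,Y)\,dW \tag{12}$$
therefore has Lipschitz coefficients. Let $\hat Y$ be its strong solution with $\hat Y(0)=y_0$.

**Lemma 2** *Let $U\in\mathcal U$.*

*(a) $\max_{p\in\mathcal P}E[f(Y^p(T))]=E[f(\hat Y(T))]=V(0,y_0)$.*

*(b) If $p_n\in\mathcal P$ and $E[f(Y^{p_n}(T))]\to V(0,y_0)$, then $Y^{p_n}(T)\to\hat Y(T)$ in $L^2(P)$.*

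*(c) If $b\le a$ or $U$ is concave, then $\int U\,d\mu\le V(0,y_0)$ for all $\mu\in\mathcal L^*$.*

*Proof.* (a) The function $\Delta(r,p)=F(r)-m(p)+rp^2/2$ is continuous and nonnegative on $\mathbb R\times[0,a]$. It vanishes exactly when $p=\Pi(r)$. By Itô's formula and (10),
$$V(0,y_0)-E[f(Y^p(T))]=E\int_0^TV_y(t,Y^p)\,\Delta\big(R(t,Y^p),p\big)\,dt. \tag{13}$$
This proves (a).

(b) The variables $\sup_t|Y^{p_n}(t)|$ are bounded in $L^2$, and $V_y$ is bounded away from zero on compact sets. So (13) implies that $\Delta(R(t,Y^{p_n}),p_n)\to0$ in measure on $[0,T]\times\Omega$. Since $R$ is bounded, $p_n-\hat p(t,Y^{p_n})\to0$ in measure.

By uniform continuity of $m$ and bounded convergence, the coefficients of $Y^{p_n}$ differ from those of (12), evaluated at $Y^{p_n}$, by terms that tend to 0 in $L^2(dt\times P)$. Gronwall's inequality gives (b).

(c) We claim that
$$\theta p-\tfrac12Rp^2\le F(R)\qquad\text{for all }p\in\sigma K.$$
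For $p\ge0$ this follows from (8). If $p<0$ and $b\le a$, replacing $p$ by $|p|\le a$ does not decrease the left side. If $p<0$ and $U$ is concave, then $R\ge0$ and the left side is nonpositive.

Take a randomized strategy and let $\tau_n=\inf\{t:X(t)<1/n\}\wedge T$. Then $\int_0^{\tau_n}p^2dt<\infty$, so we may define
$$Y_n(t)=y_0+\int_0^{t\wedge\tau_n}\big(\theta p-\tfrac12p^2\big)ds+\int_0^{t\wedge\tau_n}p\,dW.$$
By the claim, $V(t,Y_n(t))$ is a bounded local supermartingale. Thus $E[f(Y_n(T))]\le V(0,y_0)$.

On $[0,\tau_n]$ we have $d(Xe^{-Y_n})=-e^{-Y_n}d\kappa$, and so $X\le e^{Y_n}$ there. By (2), $\tau_n=T$ for large $n$ on $\{X(T)>0\}$. Since also $U(0)\le f$, we get $U(X(T))\le\liminf_nf(Y_n(T))$ a.s. Fatou's lemma gives $E[U(X(T))]\le V(0,y_0)$. As $U$ is bounded and continuous, this inequality extends to $\mathcal L^*$. □

The next lemma is the key step. The right side of (14) does not depend on $U$.

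**Lemma 3** *Let $U\in\mathcal U$. There is a continuous increasing $\Gamma:C[0,T]\to(0,\infty)$ such that $e^{\hat Y(T)}=\Gamma(W)$ a.s. and, for every constant $\eta>0$,*
$$E^Q\big[\Gamma(W+\eta)-\Gamma(W-\eta)\big]\le x\big(e^{a\eta+2\epsilon T}-e^{-a\eta}\big). \tag{14}$$

*Proof.* In this proof write $p$ for the function $\hat p(t,y)$. Let $\Lambda(t,y)=\int_{y_0}^ydu/p(t,u)$. For each $t$ this is an increasing diffeomorphism of $\mathbb R$, and its inverse $\Lambda^{-1}(t,\cdot)$ has Lipschitz constant at most $a$. If $Y$ solves (12), then
$$d\Lambda(t,Y)=B(t,Y)\,dt+dW,\qquad B=\Lambda_t+\frac{m(p)}p-\frac p2-\frac{p_y}2.$$
Differentiating in $y$ gives
$$B_y=-\frac{p_t}{p^2}-\Big(\frac12-\frac{m'(p)}p+\frac{m(p)}{p^2}\Big)p_y-\frac12p_{yy}.$$

Now $R=m'(p)/p$ and $F(R)=m(p)-pm'(p)/2$. Hence
$$R_t=-\frac{A(p)}{p^2}p_t,\qquad R_y=-\frac{A(p)}{p^2}p_y,\qquad (F(R))_y=\frac12A(p)p_y,$$
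and
$$\big((1-R)F(R)\big)_y=A(p)\Big(\frac{F(R)}{p^2}+\frac{1-R}2\Big)p_y=A(p)\Big(\frac12-\frac{m'(p)}p+\frac{m(p)}{p^2}\Big)p_y.$$
After division by $A(p)$, equation (11) becomes
$$-\frac{p_t}{p^2}=\frac12p_{yy}+\frac{A'(p)}{2A(p)}p_y^2+\Big(\frac12-\frac{m'(p)}p+\frac{m(p)}{p^2}\Big)p_y.$$
Substituting this in the formula for $B_y$ and using (8), we obtain
$$B_y=\frac{A'(p)}{2A(p)}\,p_y^2\ge0. \tag{15}$$
This expression is also bounded. Thus $\tilde B(t,z)=B(t,\Lambda^{-1}(t,z))$ is continuous, and it is nondecreasing and uniformly Lipschitz in $z$.

For $w\in C[0,T]$, let $N^w$ be the unique solution of
$$N^w(t)=w(t)+\int_0^t\tilde B(s,N^w(s))\,ds.$$
It depends continuously on $w$. If $w\le w'$, the Picard iterates started from zero are ordered, so $N^w\le N^{w'}$. Therefore
$$\Gamma(w)=\exp\Lambda^{-1}(T,N^w(T))$$
is continuous and increasing.

For real $\eta$, let $Y$ solve (12) with $Y(0)=\Lambda^{-1}(0,\eta)$. Then $\Lambda(t,Y(t))=N^{W+\eta}(t)$, so $e^{Y(T)}=\Gamma(W+\eta)$. The choice $\eta=0$ gives $Y=\hat Y$. Moreover,
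$$dY=(m(p)-\theta p)\,dt+p\,dW^Q-\tfrac12p^2dt.$$
Since $p$ is bounded, (8) gives $e^{Y(0)}\le E^Q[e^{Y(T)}]\le e^{Y(0)+2\epsilon T}$. Together with $|Y(0)-y_0|\le a|\eta|$, this proves (14). □

We next show that a single optimizer can match a given law on finitely many test functions at once.

**Lemma 4** *Let $\mu\in\mathcal L^*$ and $U_1,\dots,U_n\in\mathcal U$. Assume that $b\le a$ or that all $U_i$ are concave. Then there is a convex combination $U$ of the $U_i$ whose process $\hat Y$ satisfies $E[U_i(e^{\hat Y(T)})]\ge\int U_i\,d\mu$ for $i=1,\dots,n$.*

*Proof.* For $p\in\mathcal P$, let $D(p)\in\mathbb R^n$ have components
$$D_i(p)=E[U_i(e^{Y^p(T)})]-\int U_i\,d\mu .$$
These vectors form a bounded set. For $\gamma$ in the unit simplex, let $p_\gamma\in\mathcal P$ be the optimal control of Lemma 2(a) for $\sum_i\gamma_iU_i$, and put
$$\varphi(\gamma)=\max_{p\in\mathcal P}\gamma\cdot D(p)=\gamma\cdot D(p_\gamma).$$
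The function $\varphi$ is Lipschitz, and it is nonnegative by Lemma 2(c).

Let $\gamma$ minimize $\varphi$. Fix $i$ and set $\gamma_s=(1-s)\gamma+se_i$ for $0<s\le1$, where $e_i$ is the $i$th unit vector. Then
$$\varphi(\gamma)\le\varphi(\gamma_s)\le(1-s)\varphi(\gamma)+sD_i(p_{\gamma_s}),$$
so $D_i(p_{\gamma_s})\ge\varphi(\gamma)\ge0$. As $s\to0$, we have $\gamma\cdot D(p_{\gamma_s})=\varphi(\gamma_s)+O(s)\to\varphi(\gamma)$. Lemma 2(b) then gives $D(p_{\gamma_s})\to D(p_\gamma)$. Hence $D_i(p_\gamma)\ge0$. □

We now return to the original market and allow $a=\infty$.

**Theorem 1** *(a) If $b\le a$, then for every $\mu\in\mathcal L^*$ there is a monotone strategy whose terminal law $\mu'$ satisfies $\mu\le_1\mu'$. Moreover $\mathcal L=\mathcal L^*$. In particular, $\mathcal L$ is convex and weakly compact, and every weakly upper semicontinuous functional on $\mathcal L$ attains its maximum.*

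*(b) For arbitrary $b$ and every $\mu\in\mathcal L^*$, there is a monotone strategy whose terminal law $\mu'$ satisfies $\mu\le_2\mu'$.*

*Proof.* *Step 1: dominance when $a<\infty$.* For integers $k\ge1$ and rationals $q>0$, let
$$L_{k,q}(v)=\frac{v^k}{v^k+q^k},\qquad M_{k,q}(v)=q\,L_{k,q}(v)^{1/k}.$$
In the variable $y=\ln v$, the function $L=L_{k,q}$ satisfies $L'=kL(1-L)$. The ratio $f''/f'$ equals $1-2L$ for $L_{k,q}$ and $1-(k+1)L$ for $M_{k,q}$. By induction, all ratios $f^{(j)}/f'$ are polynomials in $L$. Thus both functions belong to $\mathcal U$, and $M_{k,q}$ is concave. Let $U_1,U_2,\dots$ enumerate the $L_{k,q}$ in case (a) and the $M_{k,q}$ in case (b).

Apply Lemmas 4 and 3 to $U_1,\dots,U_n$ with $\epsilon=1/n$. We obtain controls $p_n\in\mathcal P$ and increasing functionals $\Gamma_n$ satisfying (14). The perturbed terminal wealth of $p_n$ is $\Gamma_n(W)$, and
$$E[U_i(\Gamma_n(W))]\ge\int U_i\,d\mu,\qquad i\le n. \tag{16}$$
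Let $X_n$ solve (1) with $p=p_n$ and $\kappa=0$. By (8) and $0\le p_n\le a$,
$$X_n(T)\le\Gamma_n(W)\le e^{2T/n}X_n(T),\qquad E^Q[X_n(T)^4]\le x^4e^{6a^2T}.$$
These bounds and (14) allow us to apply Lemma 8 in Section 5. Along a subsequence, $\Gamma_n(W)$ converges a.s. to $\xi=\Gamma(W)$ with $\Gamma$ increasing. It follows that $X_n(T)\to\xi$ in $L^2(Q)$.

We have $X_n=x+\int p_nX_n\,dW^Q$. By the Itô isometry, $p_nX_n$ converges in $L^2(dt\times Q)$ to a progressively measurable process $\psi$. By Doob's inequality, $X_n$ converges to $X=x+\int\psi\,dW^Q$, uniformly in $t$ in $L^2(Q)$. In the limit, $X\ge0$, $X(T)=\xi$, and $0\le\psi\le aX$ a.e. Set $p=\psi/X$ where $X>0$ and $0\le \psi\le aX$, and $p=0$ elsewhere. This is a monotone strategy with terminal wealth $\xi$.

By (16), $E[U_i(\xi)]\ge\int U_i\,d\mu$ for every $i$. In case (a), letting $k\to\infty$ gives $P(\xi\ge q)\ge\mu((q,\infty))$ for rational $q>0$. Letting $q\downarrow v$ then gives $P(\xi>v)\ge\mu((v,\infty))$. In case (b), $M_{k,q}(v)\to v\wedge q$, and continuity in $q$ gives the order $\le_2$.

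*Step 2: dominance when $a=\infty$.* This is Dybvig's argument. Let $\Phi$ be the standard normal distribution function, and let
$$\Psi(s)=\Phi\big(\Phi^{-1}(s)-\theta\sqrt T\big),\qquad 0\le s\le1.$$
This is the integral over $[0,s]$ of the quantile function of $H(T)$, so it is continuous, increasing, and convex. For every event $C$ we have $Q(C)\ge\Psi(P(C))$, with equality for events of the form $\{W(T)>z\}$.

The functional
$$I(\mu)=\int_0^\infty\Psi\big(\mu((v,\infty))\big)\,dv$$
is convex. It is weakly lower semicontinuous by the portmanteau theorem and Fatou's lemma. By (2), $I\le x$ on the laws of randomized strategies, and hence on $\mathcal L^*$.

Let $q_\mu$ be the quantile function of $\mu$, and put
$$\xi=q_\mu\big(\Phi(W(T)/\sqrt T)\big)+x-I(\mu).$$
The law of $\xi$ dominates $\mu$ in the first order, and $E^Q[\xi]=x$. For $0<t<T$, the continuous martingale $X(t)=E^Q[\xi\,|\,\mathcal F_t]$ is a positive, smooth, nondecreasing function of $W(t)$. Its integrand with respect to $W^Q$ is therefore nonnegative, and it is the wealth of a monotone strategy.

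*Step 3: $\mathcal L=\mathcal L^*$ when $b\le a$.* Let $\xi$ be the terminal wealth found above and $\mu'$ its law. Since $\mathcal F_T$ is atomless, there is an $\mathcal F_T$-measurable uniform variable $\vartheta$ with $\xi=q_{\mu'}(\vartheta)$ a.s. The relation $\mu\le_1\mu'$ gives $q_\mu(\vartheta)\le\xi$. Consuming the difference at time $T$ produces the law $\mu$. □

The criteria in (5)–(7) depend only on the terminal law, so we may regard them as functions of that law.

**Lemma 5** *Assume (3). Let $\mu_n\in\mathcal L$ converge weakly to $\mu$, where $\int g^+d\mu<\infty$. Then*
$$\limsup_n\int g\,d\mu_n\le\int g\,d\mu,\qquad \liminf_n\mathrm{CVaR}_\beta(\mu_n)\ge\mathrm{CVaR}_\beta(\mu).$$
*The first inequality also holds for $G$, and the second for $\mathrm{VaR}_\beta$.*

*Proof.* By Skorokhod's theorem, take $\xi_n\to\xi$ a.s. with laws $\mu_n$ and $\mu$. The functions $g$ and $G$ are upper semicontinuous, and $G\le g-\lambda\ell$. The assertions about them follow from (3) and Fatou's lemma.

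The losses $Z_n=c-g(\xi_n)$ and $Z=c-g(\xi)$ satisfy $Z\le\liminf_nZ_n$. If $z>\liminf_n\mathrm{VaR}_\beta(\mu_n)$, then $P(Z_n\le z)\ge\beta$ for infinitely many $n$. Hence
$$P(Z\le z)\ge P(Z_n\le z\text{ infinitely often})\ge\beta,$$
which proves the assertion for VaR.

For CVaR we may assume that the lower limit is less than $+\infty$ and is a limit. Choose $\ell_n$ that attain the infimum in (4) up to $1/n$. We have
$$\ell_n+\delta E(Z_n-\ell_n)^+\ge\max\big\{\ell_n,\ (1-\delta)\ell_n-\delta E[Z_n^-]\big\}.$$
Since $\delta>1$ and $\sup_nE[Z_n^-]<\infty$, the sequence $\ell_n$ is bounded. Pass to a convergent subsequence and apply Fatou's lemma. □

We can now state the main existence result.

**Theorem 2** *Assume (3).*

*(a) If $b\le a$, each of the problems (5), (6), (7) has a finite value and a monotone optimal strategy. The same is true with $\mathrm{VaR}_\beta$ in place of $\mathrm{CVaR}_\beta$.*

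*(b) If $g$ is concave, then for arbitrary $b$ each of the problems (5), (6), (7) has a finite value and a monotone optimal strategy.*

*Proof.* Take a maximizing sequence of laws $\mu_n\in\mathcal L$, feasible in the case of (7). By compactness of $\mathcal L^*$, we may assume that $\mu_n\to\mu\in\mathcal L^*$. Let $\mu'$ be the law given by the corresponding part of Theorem 1.

In case (a), $\int g^+d\mu\le\int g^+d\mu'<\infty$. In case (b), $g^+$ is continuous, and $\int g^+d\mu<\infty$ by Fatou's lemma. Lemma 5 shows that $\mu$ satisfies the constraint, if there is one, and that its objective value is at least the supremum.

The functions $g$, $G$, and $-(c-g-\ell')^+$ for $\ell'\in\mathbb R$ are nondecreasing, and they are concave in case (b). Thus passing from $\mu$ to $\mu'$ neither decreases the expected utilities nor increases CVaR. In case (a) it does not increase VaR either. So $\mu'$ is optimal. Its value is less than $+\infty$ by (3), and it is at least the finite value of $p=\kappa=0$. □

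*Remark.* The hypotheses of Theorem 1 of Zheng (2009) imply (3). Let $\tilde G(z)=\sup_{v\ge0}[G(v)-vz]$. Finiteness of his dual value provides, for each $z>0$, a variable $H_z\ge0$ such that $E[\tilde G^+(zH_z)]<\infty$ and $E[H_zX(T)]\le x$ on $\mathcal A(x)$. For every event $C$,
$$E[G^+(X(T))1_C]\le E[\tilde G^+(zH_z)1_C]+zx.$$
Since $z$ is arbitrary and $g^+\le G^++\text{const}$, uniform integrability follows. Under his hypotheses the optimal terminal wealth is unique by strict concavity. Theorem 2(b) therefore shows that the payoff he obtains by duality is an increasing functional of the price path.

The case $a=0$, which we have excluded, is immediate for concave $g$. The wealth is then a $P$-supermartingale, and $p=\kappa=0$ is optimal by Jensen's inequality.

## 4 Nonexistence of Optimal Solutions

When $b>a$, the largest volatility is obtained by selling short. An investor who wants to gamble may then have to switch between long and short positions whenever wealth crosses a boundary. We construct a utility for which this leads to an equation of Tanaka type.

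**Lemma 6** *Let $\theta>0$ and $0<a<b<\infty$. There is a continuous, strictly increasing, convex function $U$ on $[0,\infty)$, of polynomial growth, such that $\sup_{\mathcal A(x)}E[U(X(T))]$ is not attained.*

*Proof.* *Construction.* Put
$$k=1+\frac{2\theta}{b-a},\qquad h=\frac{k(k-1)ab}2,\qquad \nu=\frac{k(b-a)}2,\qquad \gamma=\frac{k(a+b)}2,$$
and let $\mathcal D_p=(\theta p-\frac12p^2)\partial_y+\frac12p^2\partial_{yy}$. Direct calculation shows that for both $p=a$ and $p=-b$,
$$\mathcal D_pe^{ky}=he^{ky},\qquad \theta p-\tfrac12p^2+\tfrac12ab=\nu p,\qquad \nu p+kp^2=\gamma|p|. \tag{17}$$
Let $z=z(t,y)=y-y_0+abt/2$. Define $\zeta(z)=z/a$ for $z\le0$ and $\zeta(z)=z/b$ for $z>0$.

With $\phi=\Phi'$, $r=T+1-t$, and $\eta=(s+\gamma r)/\sqrt r$, define on $[0,T]\times\mathbb R$
$$q(t,s)=M-\gamma\Phi(\eta)-r^{-1/2}\phi(\eta).$$
This function and its derivatives are bounded, and
$$q_t+\gamma q_s+\tfrac12q_{ss}=0,\qquad q_s=s\,r^{-3/2}\phi(\eta). \tag{18}$$
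Choose the constant $M$ so large that $(k-1)q\ge1+|q_s|/a$. Set
$$V(t,y)=\int_{-\infty}^ye^{ku+h(T-t)}\,q\big(t,\zeta(z(t,u))\big)\,du,$$
and let $U(v)=V(T,\ln v)$ for $v>0$ and $U(0)=0$.

Because $q_s(t,0)=0$, the integrand is continuously differentiable in $(t,u)$. Hence $V\in C^{1,2}$, and $V$, $V_t$, $V_y$, $V_{yy}$ are bounded in absolute value by a constant times $e^{ky}$. Moreover $V_y>0$, and
$$V_{yy}-kV_y=e^{ky+h(T-t)}q_s(t,\zeta(z))\,\zeta'(z),$$
where the right side is read as 0 at $z=0$. By (18) this expression has the sign of $z$. The choice of $M$ gives $V_{yy}-V_y>0$. In particular, $U$ has the stated shape and growth.

*The HJB equation.* The function $p\mapsto\mathcal D_pV$ is strictly convex, and
$$\mathcal D_{-b}V-\mathcal D_aV=\tfrac12(b^2-a^2)(V_{yy}-kV_y).$$
Its maximum over $[-b,a]$ is therefore attained only at $a$ if $z<0$, only at $-b$ if $z>0$, and exactly at these two points if $z=0$. Put $\bar p(z)=a1_{\{z\le0\}}-b1_{\{z>0\}}$.

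For $z\ne0$ we have $\zeta'(z)=1/|\bar p(z)|$, so (17) and (18) give
$$(\partial_t+\mathcal D_{\bar p(z)})V_y=e^{ky+h(T-t)}\big(q_t+\gamma q_s+\tfrac12q_{ss}\big)=0.$$
Thus the continuous function $V_t+\max_p\mathcal D_pV$ has zero $y$-derivative off the line $z=0$. It tends to 0 as $y\to-\infty$, so it vanishes identically.

Let $\Delta(t,y,p)=-(V_t+\mathcal D_pV)(t,y)\ge0$. For a strategy with $\kappa=0$ and $Y=\ln X$, Itô's formula gives
$$E[U(X(T))]=V(0,y_0)-E\int_0^T\Delta(t,Y(t),p(t))\,dt. \tag{19}$$
Since $K$ is bounded, removing consumption from any strategy leaves it admissible and does not decrease its terminal wealth. So we need only consider $\kappa=0$.

*The supremum equals $V(0,y_0)$.* Let $t_j=jT/n$, and use the admissible control $p(t)=\bar p(z(t_j,Y(t_j)))$ on $[t_j,t_{j+1})$. Then $\Delta(t_j,Y(t_j),p(t))=0$ on that interval, and $E|Y(t)-Y(t_j)|^2\le C/n$. The function $\Delta$ is continuous and bounded by $Ce^{ky}$, and $\sup_t|Y(t)|$ has exponential moments of all orders, uniformly in $n$. Hence the last term in (19) tends to 0 as $n\to\infty$.

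*The supremum is not attained.* Suppose that $p$ is optimal, and let $N(t)=z(t,Y(t))$. By (19), for almost every $(t,\omega)$ we have $p\in\{a,-b\}$, and $p=\bar p(N)$ if $N\ne0$. By (17),
$$dN=p\,d\tilde W,\qquad N(0)=0,\qquad \tilde W(t)=W(t)+\nu t.$$
Since $|p|\ge a$, the occupation times formula shows that $N$ spends zero time at 0. Thus $dN=\bar p(N)\,d\tilde W$. Under an equivalent measure, $\tilde W$ is a Brownian motion generating $\{\mathcal F_t\}$. This contradicts Lemma 9 in Section 5. □

If short sales are unbounded, the obstruction is of a different kind: a maximizing sequence gambles faster and faster.

**Lemma 7** *Let $\theta>0$ and $0<a<b=\infty$. There is a smooth strictly increasing $U\ge0$, with $U(v)\le C(1+v^\gamma)$ for some $\gamma\in(0,1)$, such that $\sup_{\mathcal A(x)}E[U(X(T))]$ is not attained.*

*Proof.* Fix $0<\bar r<\min(1,\theta/a)$. Choose a smooth function $r:[0,\infty)\to[0,\bar r]$ equal to 0 on $[0,2]$ and to $\bar r$ on $[3,\infty)$. Define $U_0$ by
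$$U_0(0)=0,\qquad U_0'(v)=\exp\Big(-\int_0^v\frac{r(s)}s\,ds\Big).$$
Then $U_0(v)=v$ on $[0,2]$, $U_0(v)\le C(1+v^{1-\bar r})$, and $0\le-vU_0''\le\bar rU_0'$.

Let $X^a$ be the wealth for $p\equiv a$ and $\kappa=0$, and put $V(t,v)=E[U_0(vX^a(T)/X^a(t))]$. Since $U_0'$ and $U_0''$ are bounded, $V\in C^{1,2}([0,T]\times[0,\infty))$. Differentiation under the expectation gives $V_v>0$ and $0\le-vV_{vv}\le\bar rV_v$. For $v>0$, the function
$$p\mapsto V_t+\theta pvV_v+\tfrac12p^2v^2V_{vv}$$
vanishes at $p=a$. On $(-\infty,a]$ its derivative is at least $(\theta-a\bar r)vV_v>0$.

By Itô's formula, for any admissible strategy the nonnegative process $V(t,X(t))$ is a local martingale minus a nondecreasing process. The latter vanishes only if $\kappa=0$ and $pX=aX$ a.e. Hence $E[U_0(X(T))]\le V(0,x)$, with equality only for $X=X^a$.

Choose a smooth strictly increasing $U$ with $U=U_0$ outside $(1,2)$ and $U<U_0$ on $(1,2)$. Since $P(1<X^a(T)<2)>0$, every admissible strategy has $E[U(X(T))]<V(0,x)$.

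It remains to approach $V(0,x)$. Let $\kappa=0$ and use $p=a$ until time $T-\epsilon$. Then use $p=-n$ until the first time at which wealth is outside $(1,2)$, and $p=0$ afterwards. Let $\tau\in[0,\epsilon]$ be the duration of the short position.

During that period $\ln X$ has drift at most $-n^2/2$ and stays in $[0,\ln2]$. So $E[\tau]\le2\ln2/n^2$. Also $P(1<X(T)<2)\le E[\tau]/\epsilon$. Since $U_0(v)=v$ on $[1,2]$ and $0\le U_0-U\le1$,
$$E[U(X(T))]\ge E[U_0(X^a(T-\epsilon))]-2\theta nE[\tau]-E[\tau]/\epsilon.$$
Let $n\to\infty$ and then $\epsilon\to0$. The right side tends to $V(0,x)$. □

**Theorem 3** *Let $\alpha\ge0$, $0<a\le\infty$, and $0\le b\le\infty$. Fix $x>0$, $T>0$, $\lambda\ge0$, $\beta\in(0,1)$, and $\ell\in\mathbb R$. The following statements are equivalent.*

*(i) $\alpha=0$ or $b\le a$.*

*(ii) $\mathcal L=\mathcal L^*$.*

*(iii) $\mathcal L$ is weakly closed.*

*(iv) Problem (5) has an optimal strategy in $\mathcal A(x)$ for every $g$ satisfying (3).*

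*If (i) fails, then (iv) fails for a continuous strictly increasing $g$.*

*Proof.* If $b\le a$, then (ii) follows from Theorem 1(a). If $\alpha=0$ and $b>a$, replacing $(W,p)$ by $(-W,-p)$ interchanges $a$ and $b$, and the same theorem applies. Clearly (ii) implies (iii). If (iii) holds, then $\mathcal L$ is compact, and Lemma 5 gives (iv).

Suppose that (i) fails, and take $U$ from Lemma 6 or Lemma 7. The function
$$\psi(s)=s-\lambda\delta(-s-\ell)^+-\lambda\ell$$
is an increasing bijection of $\mathbb R$ with a Lipschitz inverse. Put
$$g=\psi^{-1}\big(U-U(x)+\psi(0)\big).$$
This function is continuous and strictly increasing, and it satisfies (3) by the growth bounds on $U$. We have $c=g(x)=0$, so $G=\psi\circ g$ differs from $U$ by a constant. Hence (5) has no solution. □

For $\lambda=0$, problems (5) and (6) coincide. Thus, when (i) fails, even the point of maximal expected utility on the efficient frontier may be unattainable.

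## 5 Appendix: Auxiliary Results

The first result is classical.

**Theorem 4** *(Ladyženskaja, Solonnikov, and Ural'ceva (1968)) Let $F_1,F_2\in C^\infty(\mathbb R)$ with $F_1'<0$. Let $R_T$ be smooth and bounded, with bounded derivatives of all orders. Then the problem*
$$R_t=(F_1(R))_{yy}+(F_2(R))_y,\qquad R(T,\cdot)=R_T,$$
*has a smooth solution on $[0,T]\times\mathbb R$ with bounded derivatives of all orders, and $\inf R_T\le R\le\sup R_T$.*

To obtain this form, reverse time and modify the coefficients outside the range of $R_T$ so that the equation is uniformly parabolic. Existence is then Theorem 8.1 of Chapter V of that book. The bounds on $R$ follow from the maximum principle, and those on the higher derivatives from the Schauder estimates of Chapter IV.

The next lemma supplies the compactness used in Theorem 1.

**Lemma 8** *Let $\Gamma_n:C[0,T]\to[0,\infty)$ be increasing. Assume that $\Gamma_n(W)$ is bounded in $L^2(Q)$ and that*
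$$\omega(\eta):=\limsup_{n\to\infty}E^Q[\Gamma_n(W+\eta)-\Gamma_n(W-\eta)]\to0\quad\text{as }\eta\downarrow0.$$
*Then a subsequence of $\Gamma_n(W)$ converges, a.s. and in $L^1(Q)$, to $\Gamma(W)$ for some increasing $\Gamma$.*

*Proof.* Pass to a subsequence along which $\xi_n=\Gamma_n(W)$ converges weakly in $L^2(Q)$. Fix $\eta>0$, and partition $C[0,T]$ into countably many Borel sets of diameter at most $\eta$ in the supremum norm. Let $\mathcal G$ be the $\sigma$-field generated by the index of the set containing $W$.

If $w$ and $w'$ lie in the same set, then $w-\eta\le w'\le w+\eta$. By monotonicity, both $\xi_n$ and $E^Q[\xi_n|\mathcal G]$ lie between $\Gamma_n(W-\eta)$ and $\Gamma_n(W+\eta)$. Therefore
$$\limsup_nE^Q\big|\xi_n-E^Q[\xi_n|\mathcal G]\big|\le\omega(\eta).$$
By weak convergence, $E^Q[\xi_n|\mathcal G]$ converges on each atom of $\mathcal G$ of positive probability. It is bounded in $L^2(Q)$, so it converges in $L^1(Q)$. Hence
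$$\limsup_{n,n'\to\infty}E^Q|\xi_n-\xi_{n'}|\le2\omega(\eta).$$
Letting $\eta\to0$ shows that $\xi_n$ converges in $L^1(Q)$. Take a further subsequence that converges a.s., and let $\Gamma=\limsup_n\Gamma_n$ along it. □

The last lemma is an asymmetric form of Tanaka's example. We use the following theorem of Harrison and Shepp (1981). Suppose that $\Xi=B+(2\varrho-1)\tilde L$, where $B$ is a Brownian motion, $\varrho\in(0,1)$, and $\tilde L$ is the symmetric local time of $\Xi$ at 0. Then $\Xi$ is a skew Brownian motion. That is, it has the law of a reflecting Brownian motion whose excursions receive independent signs, each positive with probability $\varrho$.

**Lemma 9** *Let $0<a,b<\infty$ and let $\tilde W$ be a Brownian motion. The equation*
$$dN=\big(a1_{\{N\le0\}}-b1_{\{N>0\}}\big)\,d\tilde W,\qquad N(0)=0,$$
*has no solution on $[0,T]$ adapted to the augmented filtration of $\tilde W$.*

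*Proof.* Suppose that $N$ is such a solution, and let $L$ be its local time at 0. Put
$$\Xi=\frac{N^+}b-\frac{N^-}a,\qquad B=\int\big(1_{\{N\le0\}}-1_{\{N>0\}}\big)\,d\tilde W.$$
The process $B$ is a Brownian motion, and $N$ spends zero time at 0. Tanaka's formula gives
$$\Xi=B+\frac12\Big(\frac1b-\frac1a\Big)L,\qquad |\Xi|=-\tilde W+\frac12\Big(\frac1b+\frac1a\Big)L.$$
The last term is the symmetric local time of $\Xi$ at 0. So $\Xi$ is a skew Brownian motion with $\varrho=a/(a+b)$. In particular, the event $\{\Xi(T)>0\}$ has conditional probability $\varrho\in(0,1)$ given the path of $|\Xi|$.

On the other hand, $\tilde W=-\int1_{\{|\Xi|>0\}}\,d|\Xi|$ is determined by that path. Since $N$ is adapted to $\tilde W$, the same event is determined by the path of $|\Xi|$. This is a contradiction. □
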